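# Resolving the Within-Class Geometry of Margin Regularization via an Entropic Jung Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

The MR² objective of Zhu et al. (2026) contains a representation margin loss: a log-sum-exp of squared within-class distances, offset by twice the average class spread. The loss is meant for regimes in which spread does not vanish, so we ask which shape it prefers for a class of given spread. We prove that in every dimension $m\ge3$, independent copies $X,X'$ of a random vector with variance $s$ satisfy
$$
\mathbb E_X\ln\mathbb E_{X'}\,e^{\|X-X'\|^2}\ \ge\ \ln\frac{1+m\,e^{2s(1+1/m)}}{m+1},
$$
with equality only for the uniform distribution on the vertices of a regular simplex. This strengthens the variance form of Jung's theorem and the corresponding bound for pair energies. It shows that the optimal features split every class into $m+1$ equal clusters, even when samples far outnumber dimensions. It also determines how the loss distributes a given total spread. Classes of equal dimension receive equal spread, and classes of higher dimension receive strictly more.

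## 1 Introduction

Classes on which a deep network performs poorly tend to have widely spread features (Cui et al., 2024). Building on this observation, Zhu et al. (2026) propose MR², which combines class-dependent logit margins with a representation margin loss. They also report that within-class variability stays far from zero on ImageNet, so the geometry of full neural collapse does not describe their setting.

Their analysis sees a class through two statistics, its mean and its spread. These determine the logit margins, the representation margin and the complexity term of their bound. They do not determine the representation loss, which also depends on the shape of the class. Two questions follow. *At a given spread, which shape does the loss prefer? At a given average spread, how does it divide the spread among the classes?*

In this work, we answer both questions through a sharp geometric inequality (Proposition 1). Its proof constructs, for an arbitrary distribution, a rule for resampling partners. The rule increases the mean squared distance as much as the optimal rule on a simplex does, at no greater $\chi^2$ cost (Lemma 1).

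We obtain three conclusions.

1. **Classes split into simplices.** A class confined to $m$ dimensions is optimal exactly when it consists of $m+1$ equal point clusters at the vertices of a regular simplex (Proposition 2). This is attainable when $m+1$ divides the class size, and it holds asymptotically otherwise (Corollary 2).
2. **Spread follows dimension.** The loss equalizes spreads only among classes of the same dimension. For large classes, the optimal spread grows at least in proportion to the dimension (Corollary 1).
3. **The shape does not depend on the softmax.** The same simplex is optimal for every temperature, for the hard maximum, and for the entmax family up to sparsemax (Proposition 3).

## 2 Related Work

**Geometry of loss minimizers.** Neural collapse (Papyan et al., 2020) places the class means on a simplex and removes within-class variability. This configuration minimizes cross-entropy and supervised contrastive losses when the dimension is large enough (Lu & Steinerberger, 2022; Graf et al., 2021). Chen et al. (2022) study how to retain spread, and Lee et al. (2025) find optimal embeddings with positive spread when $d\ge N-1$ for $N$ samples. With fewer dimensions, Alcala et al. (2026) treat up to $2d$ classes on the sphere, and Wang & Isola (2020) obtain the uniform distribution in a large-sample limit of contrastive learning. We allow arbitrarily many samples in a fixed dimension and do not normalize the features.

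**Extremal properties of the simplex.** Lim & McCann (2022) show that the simplex maximizes variance at a given diameter, a statement equivalent to the theorem of Jung (1901). Davies, Lim & McCann (2023) show that it minimizes a range of attractive–repulsive pair energies. These are the closest earlier results, and Section 3.1 compares them with ours. Our Lemma 2 uses the classical Hermite interpolation argument, as applied to spherical energies by Cohn & Kumar (2007) and Bilyk et al. (2022). The new step is Lemma 1.

## 3 Problem Formulation

**Setup.** There are $K$ classes with $n$ samples each, and $N=Kn$. As usual in work on neural collapse, we treat the features $\phi(\mathbf x)\in\mathbb R^d$ as free variables. Class $k$ has sample set $\mathcal D_k$, feature mean $\boldsymbol\mu_k$ and *spread*
$$
s_k=\frac1n\sum_{\mathbf x\in\mathcal D_k}\|\phi(\mathbf x)-\boldsymbol\mu_k\|^2 .
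$$
The average spread is $\bar s=\frac1K\sum_ks_k$.

**Notations.** All norms are Euclidean. For a probability measure $\nu$, let $X,X'$ be independent with law $\nu$, and write $D=D(X,X')=\|X-X'\|^2$. The variance of $\nu$ is $s=\mathbb E\|X-\mathbb EX\|^2$, so $\mathbb ED=2s$.

**Representation margin.** For a margin $\kappa\ge0$, define
$$
\mathcal L_\kappa=\frac1N\sum_{k=1}^K\sum_{\mathbf x\in\mathcal D_k}\ln\Big[1+\sum_{\mathbf x^+\in\mathcal D_k\setminus\{\mathbf x\}}\exp\big(\|\phi(\mathbf x)-\phi(\mathbf x^+)\|^2-\kappa\big)\Big].\tag{1}
$$
MR² takes $\kappa=2\bar s$. Its hard version $\hat{\mathcal L}_\kappa$ replaces each logarithm by $\max\{0,\max_{\mathbf x^+}\|\phi(\mathbf x)-\phi(\mathbf x^+)\|^2-\kappa\}$. If nothing constrains the spread, both are minimized by collapsing every class to a point. We therefore fix either the individual spreads or their average.

The quantity that controls (1) is
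$$
F(\nu)=\mathbb E_X\ln\mathbb E_{X'}e^{D}.
$$
We will compare it with
$$
g_m(s)=\ln\frac{1+m\,e^{2s(1+1/m)}}{m+1}.
$$

### 3.1 Discussion with Existing Work

**Jensen's inequality.** The standard neural-collapse argument moves the average into the exponent. For (1), this is tight only when all within-class distances are equal, which is impossible for $n>d+1$ and positive spread.

**Pair energies.** In $\mathbb R^m$ with $m\ge2$, Theorem 1.1 and Corollary 1.4 of Davies et al. (2023) give, after optimizing the scale, $\mathbb ED^j\ge(1+1/m)^{j-1}(2s)^j$ for $j\ge2$. Summing the exponential series yields
$$
\ln\mathbb E_X\mathbb E_{X'}e^D\ge g_m(s).
$$
This does not bound the loss, because $F(\nu)\le\ln\mathbb E_X\mathbb E_{X'}e^D$. We show that the same bound holds for the smaller quantity $F$.

**Diameter.** Theorem 1.10 of Lim & McCann (2022) gives $\operatorname{diam}^2\ge2s(1+1/m)$. For $m\ge3$, this bound follows from ours by dilating $\nu$ and letting the scale tend to infinity. Our inequality is its sharp counterpart at every finite temperature.

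## 4 Theoretical Analysis

We first prove the geometric inequality and then apply it to the loss.

### 4.1 Preliminaries

**Definition 1 (Simplex measure).** An *$m$-simplex measure* is the uniform distribution on the $m+1$ vertices of a regular simplex. If its variance is $s$, its squared edge length is $2s(1+1/m)$ and its value of $F$ is $g_m(s)$. We allow a single point as the case $s=0$. A class is *$m$-simplicial* if the empirical distribution of its features is an $m$-simplex measure.

**Definition 2 (Admissible penalty).** A function $\psi:[0,\infty)\to\mathbb R$ is *admissible* if it is continuous and convex, and is $C^3$ on $(0,\infty)$ with $\psi'''\le0$.

The main example is $\psi(u)=u\ln u$.

### 4.2 The Representation Margin Splits Classes and Assigns Spread by Dimension

By the Gibbs variational principle, $F$ is the largest mean squared distance that can be reached by reweighting the partner $X'$, minus the entropy cost of the reweighting. We **(1)** construct a good reweighting in Lemma 1 and **(2)** bound its cost in Lemma 2.

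**Lemma 1 (Resampling kernel).** *Let $m\ge3$, and let $\nu$ be a probability measure on $\mathbb R^m$ with finite fourth moment and variance $s>0$. Put $M(x)=\mathbb E\,D(x,X')$. There is $\theta\ge s$ such that*
$$
G(x,x')=\frac{D(x,x')-M(x)}{\max\{M(x),\theta\}}
$$
*satisfies*
$$
G\ge-1,\qquad \mathbb E\,G(x,X')=0,\qquad \mathbb E[GD]=\frac{2s}m,\qquad \mathbb E\,G^2\le\frac1m .
$$

The proof is in Section B.1. On a simplex, $G$ equals $-1$ when $x'=x$ and $1/m$ otherwise, and the last inequality is an equality.

**Lemma 2 (Cost of resampling).** *Let $\psi$ be admissible and $\tau\in(0,1]$. If a random variable $G\ge-1$ has $\mathbb EG=0$ and $\mathbb EG^2\le1/m$, then*
$$
\mathbb E\,\psi(1+\tau G)\le C_\psi(\tau):=\frac{\psi(1-\tau)+m\,\psi(1+\tau/m)}{m+1}.
$$
*If $\psi'''<0$ on $(0,\infty)$, equality forces $G\in\{-1,1/m\}$ almost surely.*

The proof is in Section B.2. The two lemmas give our key result.

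**Proposition 1 (Entropic Jung inequality).** *Let $m\ge3$. Every probability measure $\nu$ on $\mathbb R^m$ with finite fourth moment and variance $s$ satisfies*
$$
F(\nu)\ge g_m(s).
$$
*Equality holds if and only if $\nu$ is an $m$-simplex measure.*

The proof is in Section B.3. Dilating $\nu$ gives the statement at every temperature.

To state the consequence for the loss, we say that class $k$ has *dimension at most $m_k$* if its features lie in an affine subspace of dimension $m_k$. The choice $m_k=\min\{d,n-1\}$ imposes no restriction. Smaller values model classes of lower intrinsic dimension.

**Proposition 2 (Minimizers of the representation margin loss).** *Let $\kappa\ge0$, and let each class $k$ have dimension at most $m_k$, where $3\le m_k\le d$. Then*
$$
\mathcal L_\kappa\ge\frac1K\sum_{k=1}^K\Psi_{m_k}(s_k),\qquad
\Psi_m(s):=\ln\big(1-e^{-\kappa}+n\,e^{g_m(s)-\kappa}\big).\tag{2}
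$$
*Equality holds if and only if every class $k$ is $m_k$-simplicial. If each $m_k+1$ divides $n$, then (2) is the exact minimum for every choice of class means and spreads.*

The proof is in Section B.4. The preferred shape is thus the same for every margin, including the ablation $\kappa=0$ of Zhu et al. We next let the loss choose the spreads.

**Corollary 1 (Allocation of spread).** *Fix $\bar s>0$, $\kappa=2\bar s$, and dimension bounds $3\le m_k\le d$ such that each $m_k+1$ divides $n$. Minimize $\mathcal L_\kappa$ over all features with average spread $\bar s$. Every minimizer is $m_k$-simplicial in each class $k$, and all minimizers have the same spreads $s_k^*$. Moreover:*

*(i) $s_j^*>s_k^*$ if and only if $m_j>m_k$.*

*(ii) As $n\to\infty$ through such values,*
$$
s_k^*\ \longrightarrow\ -\frac{m_k}{2(m_k+1)}\ln\big(1-(m_k+1)\eta\big),\tag{3}
$$
*where $\eta\in(0,1/(1+\max_km_k))$ is the unique number for which these limits average to $\bar s$. The limit of $s_k^*/m_k$ is increasing in $m_k$.*

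*(iii) If all $m_k=m$, the minimum is*
$$
\ln\Big[1+\Big(\frac n{m+1}-1\Big)e^{-2\bar s}+\frac{nm}{m+1}\,e^{2\bar s/m}\Big].
$$
*The best features with prescribed spreads $s_1,\dots,s_K$ of average $\bar s$ exceed this value by at most*
$$
\Big(\frac2m+\frac{4(e^{2\bar s}-1)}n\Big)\cdot\frac1K\sum_k(s_k-\bar s)^2 .
$$

The proof is in Section B.5.

**Remark.** At a fixed margin, $\Psi_m$ is increasing, so the loss rewards shrinking every class, as Zhu et al. intend. Corollary 1 concerns the separate question of balance. At a fixed $\bar s$, the penalty for unequal spreads is $O(1/m+1/n)$. When the dimensions differ, the loss prefers unequal spreads.

The divisibility condition is needed only for exact attainment.

**Corollary 2 (Arbitrary class sizes).** *Fix $m\ge3$, $s>0$ and $\kappa\ge0$. For each $n\ge m+1$, let $\nu_n$ be the centered empirical distribution of $n$ points in $\mathbb R^m$ that minimize the one-class loss at spread $s$. Every subsequence of $(\nu_n)$ has a further subsequence that converges weakly to an $m$-simplex measure of variance $s$.*

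The simplices also appear in the complete objective $\mathcal L_{\rm ce}+\lambda\mathcal L_{2\bar s}$ of MR². Here $\mathcal L_{\rm ce}$ is the average of $-\ln\operatorname{softmax}(W\phi(\mathbf x)/\gamma_y)_y$, the head $W$ has rows $\mathbf w_k^\top$, and the margins $\gamma_y>0$ depend only on the class means and spreads. Let
$$
\mathcal N=\{u:(\mathbf w_j-\mathbf w_k)^\top u=0\text{ for all }j,k\},
$$
so that $\dim\mathcal N\ge d-K+1$.

**Corollary 3 (Complete objective).** *Fix the head, the class means and the class spreads. Suppose that $m=\min\{\dim\mathcal N,n-1\}\ge3$ and that $m+1$ divides $n$. As $\lambda\downarrow0$, every limit point of global minimizers of $\mathcal L_{\rm ce}+\lambda\mathcal L_{2\bar s}$ is $m$-simplicial in each class, with class $k$ contained in $\boldsymbol\mu_k+\mathcal N$.*

Both proofs are in Section B.6.

### 4.3 General Soft Maxima

The log-sum-exp in (1) is one of many smoothings of the maximum. Since Lemma 1 does not involve the exponential, it applies to others as well. For an admissible $\psi$, define
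$$
F_\psi(\nu)=\sup_Q\ \mathbb E\big[QD-\psi(Q)\big],
$$
where $Q=Q(X,X')\ge0$ ranges over square-integrable kernels with $\mathbb E\,Q(x,X')=1$ for $\nu$-almost every $x$.

For finitely supported $\nu$, the penalty $u\ln u$ gives $F$, and the penalty $0$ gives $\mathbb E_X\max_{x'}D(X,x')$. The penalties $(u^a-u)/(a(a-1))$ with $1<a\le2$ are also admissible. They give the entmax family of Peters et al. (2019), with sparsemax at $a=2$.

**Proposition 3 (Universal optimality).** *Let $m\ge3$ and let $\psi$ be admissible. Among probability measures on $\mathbb R^m$ with finite fourth moment and variance $s>0$, the $m$-simplex measures minimize $F_\psi$. If $\psi'''<0$ on $(0,\infty)$, they are the only minimizers.*

The proof is in Section B.3.

## 5 Examples

The following values come directly from the formulas above.

**Effect of shape.** Let all classes have dimension at most $m\ge3$. Proposition 3 with $\psi=0$ gives $\hat{\mathcal L}_{2\bar s}\ge2\bar s/m$, with equality for simplices of equal size. Suppose instead that every class is symmetric about its mean. Each feature then has a partner at squared distance $4\|\phi(\mathbf x)-\boldsymbol\mu_k\|^2$, so $\hat{\mathcal L}_{2\bar s}\ge2\bar s$. Symmetric classes therefore pay at least $m$ times the optimal hard loss.

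**Effect of dimension.** Take two classes of dimensions $15$ and $63$ in the limit (3). For $\eta=1/128$, their optimal spreads are $\frac{15}{32}\ln\frac87\approx0.063$ and $\frac{63}{128}\ln2\approx0.341$. As $\bar s$ grows, the first spread stays below $\frac{15}{32}\ln\frac43\approx0.135$, and the second class takes all the rest.

## 6 Conclusion

We determined which features the representation margin loss of MR² prefers when classes do not collapse. The optimal classes are regular simplices of point clusters, and their optimal spreads increase with their dimensions. Both facts follow from a sharp entropic form of Jung's inequality, which also holds for a broad family of soft maxima.

## References

- J. Alcala, R. Andreeva, V. A. Kobzar, D. G. Mixon, S. Na, S. Sule, Y. Xie. Neural collapse in the orthoplex regime. arXiv:2603.20587, 2026.
- D. Bilyk, A. Glazyrin, R. Matzke, J. Park, O. Vlasiuk. Optimal measures for $p$-frame energies on spheres. *Rev. Mat. Iberoam.*, 2022.
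- M. Chen et al. Perfectly balanced: Improving transfer and robustness of supervised contrastive learning. *ICML*, 2022.
- H. Cohn, A. Kumar. Universally optimal distribution of points on spheres. *J. Amer. Math. Soc.*, 2007.
- J. Cui et al. Classes are not equal: An empirical study on image recognition fairness. *CVPR*, 2024.
- C. Davies, T. Lim, R. J. McCann. Classifying minimum energy states for interacting particles: Regular simplices. *Comm. Math. Phys.*, 2023. arXiv:2109.07091.
- F. Graf, C. Hofer, M. Niethammer, R. Kwitt. Dissecting supervised contrastive learning. *ICML*, 2021.
- H. Jung. Über die kleinste Kugel, die eine räumliche Figur einschliesst. *J. Reine Angew. Math.*, 1901.
- C. Lee, J. Oh, K. Lee, J. Sohn. A theoretical framework for preventing class collapse in supervised contrastive learning. *AISTATS*, 2025. arXiv:2503.08203.
- T. Lim, R. J. McCann. Geometrical bounds for the variance and recentered moments. *Math. Oper. Res.*, 2022. arXiv:2001.11851.
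- J. Lu, S. Steinerberger. Neural collapse under cross-entropy loss. *Appl. Comput. Harmon. Anal.*, 2022.
- V. Papyan, X. Y. Han, D. L. Donoho. Prevalence of neural collapse during the terminal phase of deep learning training. *PNAS*, 2020.
- B. Peters, V. Niculae, A. F. T. Martins. Sparse sequence-to-sequence models. *ACL*, 2019.
- T. Wang, P. Isola. Understanding contrastive representation learning through alignment and uniformity on the hypersphere. *ICML*, 2020.
- B. Zhu, K. Zhao, J. Cui, Q. Sun, Y. Zhou, X. Yang, H. Zhang. Reducing class-wise performance disparity via margin regularization. *ICLR*, 2026. arXiv:2602.00205.

## A Additional Discussions

***Discussion 1:** Does it matter whether gradients flow through $\bar s$?*

It does not affect our statements. Proposition 2 holds for every constant margin. On a level set of $\bar s$, the detached and the differentiated versions of the loss are the same function.

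***Discussion 2:** Why is Lemma 1 difficult without normalization?*

For a centered measure on a sphere, $M$ is constant and $G$ is a multiple of $-x^\top x'$. The lemma then reduces to $\operatorname{tr}\Sigma^2\ge s^2/m$ for the covariance $\Sigma$. Off the sphere, the constraint $G\ge-1$ forces a different normalization at each anchor $x$, and this normalization interacts with the anisotropy of $\Sigma$. The proof separates the two effects by testing against a kernel containing $\Sigma^{-1/2}$, whose second moment in $x'$ depends on $x$ only through $\|x\|$.

## B Missing Proofs

### B.1 Proof of Lemma 1

After translating and scaling, assume $\mathbb EX=0$ and $s=1$. Let $\Sigma$ be the covariance matrix. We take $\Sigma^{-1/2}$ on the range of $\Sigma$, which contains the support of $\nu$. Write
$$
r=\|x\|,\qquad q=r^2-1,\qquad v=\mathbb Eq^2 .
$$
Then $\mathbb Eq=0$, $\mathbb E[qr^2]=v$ and $M=1+r^2=2+q$. Put
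$$
H(x,x')=D(x,x')-M(x)=q(x')-2x^\top x',\qquad V(x)=\mathbb E\,H(x,X')^2 .
$$
Let $\omega=1/\max\{M,\theta\}$, so that $G=\omega(x)H$. The first two claims hold for every $\theta$, because $H\ge-M$ and $\mathbb EH(x,X')=0$. Since $\mathbb E[GD]=\mathbb E[\omega V]$ and $\mathbb EG^2=\mathbb E[\omega^2V]$, it remains to find $\theta\ge1$ with
$$
\mathbb E[\omega V]=2/m,\qquad \mathbb E[\omega^2V]\le1/m .\tag{4}
$$

**Step 1: a test kernel.** For $\alpha,\beta\ge0$, let
$$
T(x,x')=\alpha\,q(x')-\beta\,x^\top\Sigma^{-1/2}x',\qquad U(x)=\mathbb E\,T(x,X')^2 .
$$
In $\mathbb E[HT]$ the mixed terms vanish because $\mathbb EX=0$. Since $\operatorname{tr}\Sigma=1$, convexity gives $\operatorname{tr}\Sigma^{3/2}\ge m^{-1/2}$. Therefore
$$
\mathbb E[HT]=\alpha v+2\beta\operatorname{tr}\Sigma^{3/2}\ge\alpha v+2\beta/\sqrt m .
$$
With $\xi=\mathbb E[q(X)X]$, we have $U(x)=\alpha^2v-2\alpha\beta\,x^\top\Sigma^{-1/2}\xi+\beta^2r^2$ on the support. Hence
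$$
\mathbb EU=\alpha^2v+\beta^2,\qquad
\mathbb E[qU]=\beta^2v-2\alpha\beta\,\xi^\top\Sigma^{-1/2}\xi\le\beta^2v .\tag{5}
$$
Minkowski's inequality also gives
$$
\sqrt U\le\alpha\sqrt v+\beta r.\tag{6}
$$
For a positive function $f$ of $x$, the pointwise bound $H^2/f\ge2HT-fT^2$ yields
$$
\mathbb E[V/f]\ge2\alpha v+4\beta/\sqrt m-\mathbb E[fU].\tag{7}
$$
Suppose that $0<f\le c+q$ for a constant $c\ge2$. By (5), $\mathbb E[fU]\le c\alpha^2v+(c+v)\beta^2$. Choose $\alpha=1/c$ and $\beta=2/(\sqrt m\,(c+v))$. Then (7) and the bound $1/(c+v)\ge1/c-v/c^2$ give
$$
m\,\mathbb E[V/f]\ \ge\ \frac{mv}c+\frac4{c+v}\ \ge\ \frac{4+(m-4/c)\,v}{c}.\tag{8}
$$

**Step 2: choice of $\theta$.** Applying (8) with $f=M$ and $c=2$ gives $\mathbb E[V/M]\ge2/m$. The function $\theta\mapsto\mathbb E[\omega V]$ is continuous, equals $\mathbb E[V/M]$ at $\theta=1$, and tends to zero at infinity. We may therefore fix $\theta\ge1$ with $\mathbb E[\omega V]=2/m$.

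If $\theta\ge2$, then $\omega\le1/2$ and (4) follows. Assume from now on that $1\le\theta<2$. Set
$$
t=\theta/2\in[\tfrac12,1),\qquad b=2-t,\qquad
f=\frac1{\omega-t\omega^2}=\begin{cases}4t,&M\le2t,\\[2pt] M^2/(M-t),&M\ge2t.\end{cases}
$$
Since $\mathbb E[V/f]=2/m-t\,\mathbb E[\omega^2V]$, it suffices to prove
$$
\mathbb E[V/f]\ge b/m .\tag{9}
$$

**Step 3: the case $v\ge2/3$.** We claim that $f\le M+4t-1$. For $M\le2t$, this follows from $M\ge1$. For $M\ge2t$, we have
$$
f=M+t+\frac{t^2}{M-t}\le M+2t\le M+4t-1 .
$$
Thus (8) applies with $c=4t+1\ge3$. Using $m\ge3$ and $v\ge2/3$, we obtain
$$
m\,\mathbb E[V/f]\ge\frac{4+\frac53\cdot\frac23}{c}=\frac{46}{9c}.
$$
Finally, $bc=2+7t-4t^2\le\frac{81}{16}<\frac{46}9$, which proves (9).

**Step 4: the case $v<2/3$.** Define $R=R(x)$ by
$$
f=\frac4b+\frac{4(1-t)}{b^2}\,q+\frac R{b^2}.
$$
We claim that
$$
r^2R\le t^2q^2,\qquad R\le q^2 .\tag{10}
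$$
Using $M=2+q$ and $M-t=b+q$, direct expansion gives
$$
\frac{b^2M^2}{M-t}-4b-4(1-t)q=\frac{t^2q^2}{M-t}.
$$
The inequality $f\le M^2/(M-t)$ holds for all $M\ge1$, because $(M-2t)^2\ge0$. Hence $R\le t^2q^2/(M-t)$. Since $r^2\le M-t$, the first inequality in (10) follows.

If $M\ge2t$, the same bound gives $R\le tq^2\le q^2$. If $M<2t$, then $f=4t$ and $tb-1=-(1-t)^2$, so
$$
R=-4b(1-t)^2-4(1-t)q\le-4(1-t)^2-4(1-t)q\le q^2 .
$$
This proves (10).

Where $R>0$, (6) and (10) give $\sqrt{UR}\le(\alpha\sqrt v+\beta t)|q|$. Thus $UR\le(\alpha\sqrt v+\beta t)^2q^2$ everywhere on the support. Together with (5), this yields
$$
\mathbb E[fU]\le\frac4b(\alpha^2v+\beta^2)+\frac{4(1-t)}{b^2}\beta^2v+\frac{(\alpha\sqrt v+\beta t)^2}{b^2}\,v .
$$
Substitute $\alpha=b/4$ and $\beta=b/(2\sqrt m)$ into (7):
$$
\mathbb E[V/f]\ge\frac bm+\frac v4\left[b-\frac{4(1-t)}m-\Big(\frac{\sqrt v}2+\frac t{\sqrt m}\Big)^2\right].
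$$
For $m\ge3$, $v<2/3$ and $t<1$, the bracket is at least
$$
\frac13\Big[2+t-\Big(t+\frac1{\sqrt2}\Big)^2\Big]
=\frac13\Big[\frac32-(\sqrt2-1)t-t^2\Big]\ge\frac13\Big[\frac32-\sqrt2\Big]>0 .
$$
This proves (9) and the lemma. ∎

### B.2 Proof of Lemma 2

Let $\varphi(u)=\psi(1+\tau u)$ for $u\ge-1$. Let $h$ be the polynomial of degree at most two that agrees with $\varphi$ at $-1$ and is tangent to it at $1/m$. By convexity, $\varphi(-1)$ lies on or above the tangent line at $1/m$. The quadratic coefficient of $h$ is therefore nonnegative.

For $u\notin\{-1,1/m\}$, Hermite's remainder formula gives a point $\zeta>-1$ with
$$
\varphi(u)-h(u)=\tfrac16\,\varphi'''(\zeta)\,(u+1)(u-1/m)^2\le0 .
$$
The formula follows from Rolle's theorem and needs only continuity at $-1$. The inequality is strict when $\psi'''<0$.

Let $G_0$ equal $-1$ with probability $1/(m+1)$ and $1/m$ otherwise. Then $\mathbb EG_0=0$ and $\mathbb EG_0^2=1/m$, so
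$$
\mathbb E\varphi(G)\le\mathbb Eh(G)\le\mathbb Eh(G_0)=\mathbb E\varphi(G_0)=C_\psi(\tau).
$$
If $\psi'''<0$, equality in the first step forces $G\in\{-1,1/m\}$ almost surely. ∎

### B.3 Proof of Propositions 1 and 3

**Value on the simplex.** Let $\sigma$ be an $m$-simplex measure of variance $s>0$. Averaging a kernel $Q$ over permutations of the vertices does not decrease $\mathbb E[QD-\psi(Q)]$. An invariant kernel equals $1-\tau$ on the diagonal and $1+\tau/m$ off it, for some $\tau\in[-m,1]$. Its value is
$$
2s(1+\tau/m)-C_\psi(\tau).
$$
This function is continuous and concave, and its derivative at $\tau=0$ is $2s/m>0$. It is therefore maximized at some $\tau^*\in(0,1]$.

**Lower bound.** Given $\nu$, take $G$ from Lemma 1 and set $Q=1+\tau^*G$. This kernel is nonnegative and square-integrable, and $\mathbb EQ(x,X')=1$. Lemmas 1 and 2 give
$$
F_\psi(\nu)\ge2s(1+\tau^*/m)-\mathbb E\psi(1+\tau^*G)\ge2s(1+\tau^*/m)-C_\psi(\tau^*)=F_\psi(\sigma).
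$$

**Equality.** Suppose that $\psi'''<0$ and $F_\psi(\nu)=F_\psi(\sigma)$. By Lemma 2, $G\in\{-1,1/m\}$ almost surely. Since $\mathbb EG(x,X')=0$, almost every $x$ satisfies
$$
\nu\{x':G(x,x')=-1\}=\frac1{m+1}.
$$
By the definition of $G$, the value $-1$ requires both $x'=x$ and $M(x)\ge\theta$. Thus $\nu$ is uniform on $m+1$ atoms, and $G=D/M(x)-1$ on these atoms.

For distinct atoms, $G=1/m$, so $D(x,x')=(1+1/m)M(x)$. Since $D$ is symmetric, $M$ is constant on the atoms and all pairwise distances are equal. This proves Proposition 3.

**The entropic case.** The case $s=0$ is trivial. For $s>0$, take $\psi(u)=u\ln u$, which has $\psi'''(u)=-u^{-2}<0$. Jensen's inequality gives
$$
\ln\mathbb E_{X'}e^{D}\ge\mathbb E_{X'}[QD-Q\ln Q].
$$
For finitely supported measures, equality holds when $Q\propto e^D$. Hence
$$
F(\nu)\ge F_\psi(\nu)\ge F_\psi(\sigma)=F(\sigma)=g_m(s).
$$
If $F(\nu)=g_m(s)$, the equality case of Proposition 3 applies. This proves Proposition 1. ∎

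### B.4 Proof of Proposition 2

Let $\nu$ be the empirical feature distribution of class $k$, and put $u(x)=\ln\mathbb E\,e^{D(x,X')}$. The sample paired with itself contributes $1$ to $ne^{u(x)}$. Its loss is therefore $J(u(x))$, where
$$
J(u)=\ln\big(1-e^{-\kappa}+ne^{u-\kappa}\big).
$$
For $\kappa\ge0$, the function $J$ is convex and strictly increasing. By Jensen's inequality and Proposition 1,
$$
\mathbb E\,J(u(X))\ge J(F(\nu))\ge J(g_{m_k}(s_k))=\Psi_{m_k}(s_k).
$$
Equality forces $F(\nu)=g_{m_k}(s_k)$, so the class is $m_k$-simplicial. Conversely, $u$ is constant on a simplicial class, and both inequalities are then equalities. Such a class exists with any mean and spread when $m_k+1$ divides $n$. Averaging over $k$ completes the proof. ∎

### B.5 Proof of Corollary 1

By Proposition 2, the problem reduces to minimizing $\sum_k\Psi_{m_k}(s_k)$ over $s_k\ge0$ with $\sum_ks_k=K\bar s$. Differentiation gives
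$$
g_m'(s)=\frac2{1-\eta_m(s)},\qquad \eta_m(s):=\frac{1-e^{-2s(1+1/m)}}{m+1},
$$
and
$$
\Psi_m'=\pi_mg_m',\qquad \pi_m:=\frac{ne^{g_m}}{e^\kappa-1+ne^{g_m}} .
$$
The function $\eta_m(s)$ is strictly increasing in $s$. Hence $g_m$ and $\Psi_m$ are strictly convex, and the minimizing spreads are unique.

**(i)** For $s>0$, the function $\eta_m(s)$ is strictly decreasing in $m$. The same then holds for $g_m'(s)$, for $g_m(s)=\int_0^sg_m'$, and for $\Psi_m'(s)$. At $s=0$, the derivative $\Psi_m'(0)$ does not depend on $m$.

No $s_k^*$ can be zero, since moving spread into that class from a class of positive spread would lower the objective. The numbers $\Psi_{m_k}'(s_k^*)$ are therefore all equal. Monotonicity in $s$ and in $m$ gives (i).

**(ii)** As $n\to\infty$, we have $\Psi_m(s)-\ln n+\kappa\to g_m(s)$ uniformly in $s\ge0$. The feasible set is compact, so the minimizers converge to the unique minimizer of $\sum_kg_{m_k}(s_k)$. By the argument in (i), that minimizer has $\eta_{m_k}(s_k)=\eta$ for a common $\eta$. Solving for $s_k$ gives (3).

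The average of the expressions in (3) increases continuously from $0$ to $\infty$ on the stated interval, so $\eta$ is unique. The last claim holds because $z\mapsto-\ln(1-z\eta)/z$ is increasing on $(0,1/\eta)$.

**(iii)** By (i), all optimal spreads equal $\bar s$, and $\Psi_m(\bar s)$ is the displayed value. Put $z=e^{-2s(1+1/m)}\le1$. The AM–GM inequality gives $1-\eta_m=(m+z)/(m+1)\ge z^{1/(m+1)}\ge\sqrt z$. Therefore
$$
g_m''=\frac{4z}{m(1-\eta_m)^2}\le\frac4m .
$$
We also have $g_m'\le2(1+1/m)\le8/3$ and $1-\pi_m\le(e^\kappa-1)/n$. It follows that
$$
\Psi_m''=\pi_mg_m''+\pi_m(1-\pi_m)(g_m')^2\le\frac4m+\frac{8(e^\kappa-1)}n .
$$
Expanding $\Psi_m(s_k)$ to second order about $\bar s$ and averaging over $k$ proves (iii). ∎

### B.6 Proof of Corollaries 2 and 3

**Corollary 2.** Distribute $n$ points as evenly as possible over the vertices of a regular $m$-simplex, and rescale them to spread $s$. Their loss is $\ln n-\kappa+g_m(s)+o(1)$. By Section B.4, the loss of $\nu_n$ is at least $\ln n-\kappa+F(\nu_n)$. Hence $\limsup_nF(\nu_n)\le g_m(s)$.

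Some support point $x_n$ satisfies $\int e^{\|x-x_n\|^2}d\nu_n(x)\le e^{F(\nu_n)}$. Since $\nu_n$ is centered, Jensen's inequality gives $\|x_n\|^2\le F(\nu_n)$. Using $\|x\|^2/2\le\|x-x_n\|^2+\|x_n\|^2$, we obtain
$$
\int e^{\|x\|^2/2}\,d\nu_n\le e^{2F(\nu_n)} .
$$
The sequence is therefore tight, and every weak limit $\nu$ has variance $s$ and finite fourth moment.

Let $F_B$ denote $F$ with $D$ replaced by $\min\{D,B\}$. The kernel $e^{\min\{D,B\}}$ is bounded, Lipschitz and at least one, so $F_B$ is weakly continuous. Thus $F_B(\nu)\le\limsup_nF(\nu_n)\le g_m(s)$. Letting $B\to\infty$ and using monotone convergence gives $F(\nu)\le g_m(s)$. By Proposition 1, $\nu$ is an $m$-simplex measure. ∎

**Corollary 3.** The features with the given means and spreads form a compact set, on which $\bar s$ and all $\gamma_y$ are constant. Cross-entropy is invariant under adding a constant to all logits and is strictly convex modulo such constants. By Jensen's inequality, $\mathcal L_{\rm ce}$ attains its minimum on this set exactly when each class $k$ lies in $\boldsymbol\mu_k+\mathcal N$.

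Among these configurations, Proposition 2 shows that the $m$-simplicial ones are exactly the minimizers of $\mathcal L_{2\bar s}$. Let $\phi^*$ be one of them, and let $\phi_\lambda$ minimize the complete objective. Comparing the two gives
$$
0\le\mathcal L_{\rm ce}(\phi_\lambda)-\mathcal L_{\rm ce}(\phi^*)\le\lambda\big(\mathcal L_{2\bar s}(\phi^*)-\mathcal L_{2\bar s}(\phi_\lambda)\big).
$$
The right side tends to zero as $\lambda\downarrow0$, and it is nonnegative. Every limit point therefore minimizes $\mathcal L_{\rm ce}$ and has representation loss at most $\mathcal L_{2\bar s}(\phi^*)$. It is thus $m$-simplicial in each class, with class $k$ in $\boldsymbol\mu_k+\mathcal N$. ∎

## C Limitation

The proof of Lemma 1 needs $m\ge3$. We do not know whether Proposition 1 is also true for $m=1,2$, although its three-dimensional bound applies to those measures. Our results describe global minimizers over free features, with the sum in (1) taken over the whole class, as in its original definition. They do not describe mini-batch training, the shapes a particular network reaches, or test accuracy.
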